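\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{corrol}[theo]{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gy}{\mathcal{G}_y}

\title{A Short Convergence Proof for\\ Multiple Operator-valued Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combination of operator-valued kernels can be learned under an $\ell_r$-norm constraint by alternating ridge regression with an explicit update of the kernel weights. Kadri, Rakotomamonjy, Bach and Preux state that, for compact kernels, the iterates converge strongly to a minimizer. This paper gives an elementary convergence proof that uses neither weak topologies, compactness of the kernels, nor uniqueness of the minimizer. Its main step is Taylor's formula for one monomial in the weights. The proof treats $r=1$ and $r>1$ together and allows weights to tend to zero. It also supplies a necessary correction to the statement. The iterates always converge, but their limit is optimal only among the kernels whose weights are never set exactly to zero. A two-kernel example shows that this qualification cannot be removed.

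\medskip\noindent
\textbf{Keywords:} operator-valued kernels, multiple kernel learning, block-coordinate descent, multiplicative updates.
\end{abstract}

\section{Introduction}

Operator-valued kernels allow kernel methods to predict vectors or functions. As with scalar outputs, the choice of kernel matters, and one may try to learn it from the data. Kadri, Rakotomamonjy, Bach and Preux~\cite{Kadri} introduced multiple operator-valued kernel learning (MovKL) for this purpose. Their algorithm carries the weight update of scalar multiple kernel learning~\cite{Kloft,Micchelli,Xu} over to infinite-dimensional outputs. Their main theoretical claim is that its iterates converge in norm to a minimizer when the kernels take compact operators as values.

This paper concerns the proof of that claim. The argument of~\cite{Kadri}, which builds on~\cite{Argyriou,Rakoto}, obtains a minimizer from the generalized Weierstrass theorem and the form of the iterates from Lagrange multipliers in Banach spaces. It extracts a weakly convergent subsequence and uses compactness of the kernels to make the convergence strong. It then identifies the limit by smoothness and strict convexity. These last two properties are not always available. The objective is singular where a weight vanishes, and for $r=1$ there may be a continuum of minimizers. A complete proof must deal with both difficulties.

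Both are familiar in finite dimension. For scalar kernels, Kloft et al.~\cite{Kloft} treat $r>1$ and strictly positive definite kernel matrices through a general theorem on block Gauss--Seidel methods. For $r=1$ the update has the form of the multiplicative algorithm of optimal design. Yu~\cite{Yu} proves that the cluster points of that algorithm are optimal, under assumptions that include strict concavity and keep the weights positive. Chu and Li~\cite{Chu} give rates for its objective values on log-homogeneous problems. Rajaratnam et al.~\cite{Rajaratnam} prove convergence of the analogous lasso iteration from a random start, for designs with a unique solution. For basis pursuit, Straszak and Vishnoi~\cite{Straszak} show that reweighted least squares can be trapped by an exact zero, and they analyze a damped version. We know of no earlier result that gives convergence of the whole MovKL sequence for all $r\geq1$.

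Our starting point is that every iterate is a continuous function of finitely many weights, so only the weights need to be shown to converge. The contributions are as follows:
\begin{itemize}
\item we obtain the ridge solution, the existence of a minimizer and the two estimates we need from a single expansion of squares (Section~\ref{sec:PS});
\item we prove norm convergence for arbitrary bounded operator values and determine exactly when the limit is optimal, using only H\"older's inequality, the arithmetic--geometric mean inequality, Taylor's formula and compactness in $\mathbb{R}^M$ (Section~\ref{sec:solve});
\item we show by example that the unqualified claim of~\cite{Kadri} is false, so that the correction is needed (Section~\ref{sec:ex}).
\end{itemize}

\section{Problem Setting}
\label{sec:PS}

We first fix the notation, then recall the MovKL problem and solve it for fixed weights.

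\subsection{Notations and Preliminaries}

The data are $(x_i,y_i)_{i=1}^n$, with outputs in a real Hilbert space $\Gy$, and $y=(y_i)_i\in\Gy^n$. For $k=1,\dots,M$, let $K_k$ be a positive semidefinite kernel whose values are bounded operators on $\Gy$. (Such kernels are called positive definite in~\cite{Kadri}.) Let $\F_k$ be its reproducing kernel Hilbert space. By the reproducing property, the evaluation map
\[
A_k:\F_k\to\Gy^n,\qquad A_kf_k=(f_k(x_1),\dots,f_k(x_n)),
\]
is bounded, and $\mathbf{K}_k=A_kA_k^*$ is the block operator kernel matrix. No other property of the kernels is used.

Let $\F=\F_1\oplus\dots\oplus\F_M$, with $\|f\|^2=\sum_k\|f_k\|^2$, and write $Af=\sum_kA_kf_k$. Given $\lambda>0$ and $1\leq r<\infty$, the MovKL problem is
\begin{equation}
\label{eq:problem}
\min_{f\in\F,\ d\in\D}R(f,d),\qquad
R(f,d)=\frac1\lambda\|y-Af\|^2+\sum_k\frac{\|f_k\|^2}{d_k},
\end{equation}
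where $\D=\{d\in\mathbb{R}^M: d_k\geq0,\ \sum_kd_k^r\leq1\}$. In the penalty, $0/0=0$ and $u/0=\infty$ for $u>0$.

\subsection{Ridge Regression with Fixed Weights}

For $d\in\D$, define
\begin{align*}
\alpha(d)&=\Big(\lambda I+\sum_kd_k\mathbf{K}_k\Big)^{-1}y, & f_k(d)&=d_kA_k^*\alpha(d),\\
J(d)&=\langle y,\alpha(d)\rangle, & a_k(d)&=\|A_k^*\alpha(d)\|^2 .
\end{align*}
The operator being inverted is self-adjoint, affine in $d$ and at least $\lambda I$. All four maps are therefore norm-continuous on the whole compact set $\D$, including its boundary. The following standard facts are proved in Appendix~\ref{app:exist}.

\begin{prop}
\label{prop:ridge}
For $d,e\in\D$ and $g\in\F$, we have $R(f(d),d)=J(d)$ and
\begin{align}
R(g,d)&\geq J(d)+\|g-f(d)\|^2, \label{eq:growth}\\
J(d)-J(e)&\leq\sum_k(e_k-d_k)\,a_k(d). \label{eq:tangent}
\end{align}
Problem~\eqref{eq:problem} has a solution, and its solutions are the pairs $(f(d),d)$ where $d$ minimizes $J$ on $\D$.
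\end{prop}

\section{Solving the MovKL Problem}
\label{sec:solve}

\subsection{Block-coordinate descent algorithm}

Put $p=2r/(r+1)$ and $\|f\|_p=(\sum_k\|f_k\|^p)^{1/p}$. Since $p\geq1$, this is a norm on $\F$, equivalent to $\|\cdot\|$. Algorithm~1 is the iteration of~\cite{Kadri}. As in the convergence analysis there, the linear systems are solved exactly and the stopping test is omitted.\footnote{The pseudocode of~\cite{Kadri} has $2y$ on the right of the linear system, whereas its convergence proof has $y$. The latter is the choice that matches~\eqref{eq:problem}. Both produce the same weights.}

\begin{center}
\begin{tabular}{l}
\hline\\[-0.9em]
\textbf{Algorithm 1}\quad $\ell_r$-norm MovKL~\cite{Kadri}\\
\hline\\[-0.7em]
choose $d^{(1)}\in\D$ with positive entries, for instance $d^{(1)}_k=1/M$\\[0.1cm]
\textbf{for} $t=1,2,\dots$ \textbf{do}\\[0.1cm]
\quad $\alpha^{(t)}\longleftarrow\alpha(d^{(t)})$,\quad $f^{(t)}\longleftarrow f(d^{(t)})$\\[0.1cm]
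\quad $d_k^{(t+1)}\longleftarrow\big(\|f_k^{(t)}\|/\|f^{(t)}\|_p\big)^{2/(r+1)}$\quad for $k=1,\dots,M$\\[0.1cm]
\textbf{end for}\\[0.1cm]
\hline
\end{tabular}
\end{center}

Two cases need no analysis. If $f^{(1)}=0$, then every $a_k(d^{(1)})$ vanishes, and the first iterate is optimal by~\eqref{eq:tangent}. If $r=\infty$, which~\cite{Kadri} also allows, then $\D=[0,1]^M$ and the update sets every weight to $1$. This is optimal because $R$ is nonincreasing in each $d_k$.

\subsection{Convergence of the iterates}

If $d_k^{(t)}=0$, then $f_k^{(t)}=0$ and $d_k^{(t+1)}=0$. A kernel that is discarded thus never returns. We denote the set of kernels that are never discarded by
\[
S=\{k:\ d_k^{(t)}>0\text{ for all }t\}.
\]
Weights indexed by $S$ may still tend to zero.

\begin{theo}
\label{th:main}
Let $1\leq r<\infty$ and $f^{(1)}\neq0$. Then Algorithm~1 is well defined, and the sequences $d^{(t)}$, $\alpha^{(t)}$ and $f^{(t)}$ converge in norm. The limit of $(f^{(t)},d^{(t)})$ minimizes $R(f,d)$ over all $f\in\F$ and all $d\in\D$ supported in $S$.
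\end{theo}

\begin{corrol}
\label{cor:global}
The limit solves~\eqref{eq:problem} if and only if some solution of~\eqref{eq:problem} has its weights supported in $S$. In particular, it solves~\eqref{eq:problem} if no update produces a weight exactly equal to zero. No update does so when the $\mathbf{K}_k$ are injective.
\end{corrol}
\textit{Proof.} The first two assertions follow at once from the theorem. For the third, $f^{(1)}\neq0$ implies $y\neq0$, so $\alpha(d)\neq0$ for all $d$. Injectivity gives $A_k^*\alpha(d)\neq0$, and positive weights remain positive. \hfill$\square$

\medskip
Since the criterion is necessary as well as sufficient, it covers every instance in which the claim of~\cite{Kadri} is true. The operator $\mathbf{K}_k$ is injective, for example, when the inputs are distinct and $K_k$ is a Gaussian kernel times an injective positive operator. Theorem~\ref{th:main} also applies to the identity and multiplication operators used in the experiments of~\cite{Kadri}, which are not compact on $L^2$ of an interval.

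The proof, given in full in Appendix~\ref{app:conv}, has three steps. First, the decrease of the objective makes the increments square-summable, as in the analysis of reweighted least squares~\cite[Lemma~5.1]{Daubechies}. Second, given a cluster point $\bar d$ of the weights, we take a monomial whose only maximizer on $\D$ is $\bar d$. It increases along the iteration up to summable errors, so there is no other cluster point. Third, a bounded weight cannot grow geometrically. This yields the optimality conditions, as is usual for multiplicative algorithms.

The logarithm of the monomial is, up to constants, a relative entropy. This is a classical potential for selection dynamics~\cite{Losert} and alternating minimization~\cite{Csiszar}, and it is used for the damped iteration in~\cite{Straszak}. What shortens the argument here is to use a high power of the monomial, in the variables $d_k^{2r}$. In these variables the linear term of Taylor's formula is nonnegative. The high power bounds the remainder uniformly, so neither damping nor a separate study of the boundary is needed.

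\section{Examples}
\label{sec:ex}

The two examples below exhibit the difficulties mentioned in the introduction. Neither is used in the proof.

\medskip
\textbf{Case 1: a useful kernel is discarded.} The mechanism is that of~\cite[Appendix~A]{Straszak}. Take $n=1$, $\|x_1\|=1$, $\Gy=\mathbb{R}^2$, $\lambda=1$, and the two kernels $K_k(x,x')=\langle x,x'\rangle T_k$, where
\[
T_1=\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad
T_2=\begin{pmatrix}0&0\\0&100\end{pmatrix},\qquad
y=\begin{pmatrix}2\\1\end{pmatrix}.
\]
Their values have finite rank and so are compact. From $d^{(1)}=(\frac12,\frac12)$ we get $\alpha^{(1)}=(1,0)^\top$, whence $f_1^{(1)}\neq0$ and $f_2^{(1)}=0$. For every finite $r$, it follows that $d^{(t)}=(1,0)$ for all $t\geq2$. However, $(0.99,0.01)\in\D$, and for $t\geq 2$,
\[
\min_{d\in\D}R(f^{(t)},d)=J(1,0)=\frac75>\frac{1098}{794}=J(0.99,0.01).
\]
Compactness and uniform initial weights therefore do not ensure convergence to a solution of~\eqref{eq:problem}.

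\medskip
\textbf{Case 2: the solution is not unique.} Assume $f^{(1)}\neq0$. By~\eqref{eq:growth}, $f=0$ is not optimal. Every solution thus has $\sum_kd_k^r=1$, since otherwise scaling up $d$ would decrease $R$. By~\eqref{eq:tangent}, $J$ is convex, so its minimizers form a convex subset of the unit $\ell_r$-sphere. For $1<r<\infty$ the solution is therefore unique, as asserted in~\cite{Kadri}. For $r=1$, take $M=2$ and $K_1=K_2$. Then $J$ depends only on $d_1+d_2$, and the points of $\D$ with $d_1+d_2=1$ give distinct optimal functions $f(d)$. Optimality of all cluster points does not by itself give convergence in this case, but Theorem~\ref{th:main} does.

\section{Conclusion}

We have shown that the MovKL iterates converge in norm for every $r\geq1$ and for arbitrary operator-valued kernels, by an argument in which the dimension of the output space plays no role. The only obstruction to global optimality is a weight that becomes exactly zero after finitely many steps. The argument gives no rate of convergence and assumes exact linear solves. Extending it to an inexact inner solver is a natural next question.

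\section*{Appendix}
\appendix

\section{Existence of Minimizers}
\label{app:exist}

\textit{Proof of Proposition~\ref{prop:ridge}.} Write $\alpha=\alpha(d)$. By definition $y=\lambda\alpha+Af(d)$, so $J(d)=\langle y,\alpha\rangle=\lambda\|\alpha\|^2+\sum_kd_ka_k(d)$. Whenever $R(g,e)<\infty$, expanding the squares gives
\begin{align*}
\frac1\lambda\|y-Ag-\lambda\alpha\|^2&+\sum_k\frac{\|g_k-e_kA_k^*\alpha\|^2}{e_k}\\
&=R(g,e)-2\langle y,\alpha\rangle+\lambda\|\alpha\|^2+\sum_ke_ka_k(d)\\
&=R(g,e)-J(d)+\sum_k(e_k-d_k)\,a_k(d).
\end{align*}
For $e=d$, the left side vanishes at $g=f(d)$, and it is always at least $\|g-f(d)\|^2$ because $d_k\leq1$. This proves $R(f(d),d)=J(d)$ and~\eqref{eq:growth}. For general $e$, take $g=f(e)$; the left side is nonnegative, which is~\eqref{eq:tangent}. The last assertion follows from~\eqref{eq:growth}, since the continuous function $J$ attains its minimum on $\D$. \hfill$\square$

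\section{Convergence of Algorithm 1}
\label{app:conv}

\textit{Proof of Theorem~\ref{th:main}.} Write $s_t=\|f^{(t)}\|_p$ and $z_k^{(t)}=(d_k^{(t)})^{2r}\in[0,1]$.

\medskip
\textbf{Step 1: the increments are square-summable.} Suppose $f^{(t)}\neq0$. The update gives $\sum_k(d_k^{(t+1)})^r=1$ and
\begin{equation}
\label{eq:update}
(d_k^{(t)})^2\,a_k(d^{(t)})=\|f_k^{(t)}\|^2=s_t^2\,(d_k^{(t+1)})^{r+1}.
\end{equation}
Consequently
\begin{equation}
\label{eq:dstep}
\sum_k\frac{\|f_k^{(t)}\|^2}{d_k^{(t+1)}}=s_t^2\leq\sum_k\frac{\|f_k^{(t)}\|^2}{d_k^{(t)}}=\sum_kd_k^{(t)}a_k(d^{(t)}),
\end{equation}
where the inequality is H\"older's, applied to $\|f_k\|^p=(\|f_k\|^2/d_k)^{\frac r{r+1}}(d_k^r)^{\frac1{r+1}}$. With~\eqref{eq:growth}, this yields
\begin{equation}
\label{eq:descent}
J(d^{(t)})\geq R(f^{(t)},d^{(t+1)})\geq J(d^{(t+1)})+\|f^{(t+1)}-f^{(t)}\|^2 .
\end{equation}
By~\eqref{eq:growth} with $g=0$, we have $J(d^{(1)})<\|y\|^2/\lambda$. By induction, all iterates are therefore defined and satisfy
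\[
\|y-Af^{(t)}\|^2\leq\lambda J(d^{(t)})\leq\lambda J(d^{(1)})<\|y\|^2 ,
\]
which keeps them nonzero and shows that $\inf_ts_t>0$.

Summing~\eqref{eq:descent} gives $\sum_t\|f^{(t+1)}-f^{(t)}\|^2\leq J(d^{(1)})$. Moreover $z_k^{(t+1)}=(\|f_k^{(t)}\|/s_t)^{2p}$, and $u\mapsto u^{2p}$ is $2p$-Lipschitz on $[0,1]$. The triangle inequality then gives $|z_k^{(t+2)}-z_k^{(t+1)}|\leq4p\,\|f^{(t+1)}-f^{(t)}\|_p/s_t$. Hence
\begin{equation}
\label{eq:summable}
\sum_t\|z^{(t+1)}-z^{(t)}\|^2<\infty .
\end{equation}

\textbf{Step 2: the weights converge.} By~\eqref{eq:tangent} and~\eqref{eq:dstep},
\begin{equation}
\label{eq:gap}
J(d^{(t)})-J(e)\leq\sum_ke_ka_k(d^{(t)})-s_t^2\qquad\text{for all }e\in\D .
\end{equation}
Let $\bar d$ be a cluster point of $(d^{(t)})$ and let $B\subseteq S$ be its support. Put $w_k=\bar d_k^{\,r}$, so that $\sum_{k\in B}w_k=1$. By~\eqref{eq:descent}, $J(\bar d)\leq J(d^{(t)})$ for all $t$. We apply~\eqref{eq:gap} with $e=\bar d$, then~\eqref{eq:update}, then H\"older's inequality (an equality if $r=1$):
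\begin{equation}
\label{eq:key}
1\leq\sum_{k\in B}\bar d_k\bigg(\frac{d_k^{(t+1)}}{d_k^{(t)}}\bigg)^{2}(d_k^{(t+1)})^{r-1}
\leq\bigg(\sum_{k\in B}w_k\frac{z_k^{(t+1)}}{z_k^{(t)}}\bigg)^{1/r}.
\end{equation}
Choose $N$ such that $Nw_k\geq2$ for all $k\in B$. The monomial
\[
P(z)=\prod_{k\in B}z_k^{Nw_k}
\]
then has bounded second derivatives on $[0,1]^M$, and~\eqref{eq:key} says that
\[
\big\langle\nabla P(z^{(t)}),\,z^{(t+1)}-z^{(t)}\big\rangle
=NP(z^{(t)})\bigg(\sum_{k\in B}w_k\frac{z_k^{(t+1)}}{z_k^{(t)}}-1\bigg)\geq0 .
\]
By Taylor's formula, there is a constant $C$, independent of $t$, such that
\[
P(z^{(t+1)})\geq P(z^{(t)})-C\|z^{(t+1)}-z^{(t)}\|^2 .
\]
By~\eqref{eq:summable}, the bounded sequence $P(z^{(t)})$ is nondecreasing up to summable errors, so it converges. Any cluster point $e$ of $(d^{(t)})$ thus gives the same value of the monomial as $\bar d$. By the weighted arithmetic--geometric mean inequality,
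\[
1=\prod_{k\in B}\Big(\frac{e_k^r}{w_k}\Big)^{w_k}\leq\sum_{k\in B}e_k^r\leq1 .
\]
Equality forces $e_k^r=w_k$ on $B$ and $e_k=0$ off $B$, that is, $e=\bar d$. Hence $d^{(t)}\to\bar d$. By continuity, $\alpha^{(t)}\to\alpha(\bar d)$ and $f^{(t)}\to f(\bar d)$ in norm, and $s_t$ has a limit $s$.

\medskip
\textbf{Step 3: the limit is optimal.} For $k\in S$ the sequence $d_k^{(t)}$ is positive and bounded, so $\liminf_td_k^{(t+1)}/d_k^{(t)}\leq1$. Dividing~\eqref{eq:update} by $(d_k^{(t)})^2$ and taking the lower limit gives
\[
a_k(\bar d)\leq s^2\,\bar d_k^{\,r-1}\qquad(k\in S),
\]
where $\bar d_k^{\,0}=1$. For any $e\in\D$ supported in $S$, we let $t\to\infty$ in~\eqref{eq:gap} and use H\"older's inequality once more:
\[
J(\bar d)-J(e)\leq s^2\Big(\sum_ke_k\bar d_k^{\,r-1}-1\Big)\leq0 .
\]
Therefore $R(f(\bar d),\bar d)=J(\bar d)\leq J(e)\leq R(g,e)$ for all $g\in\F$. \hfill$\square$

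\end{document}
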